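# Two-Sided Approximations of Chance-Constrained Sets Under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A chance-constrained set is generally nonconvex even when every realization of the constraint is convex, and convexity gives no bound on the Vapnik–Chervonenkis dimension. We show that the whole set can nevertheless be approximated from both sides with a sample size linear in the number $n$ of decision variables. Apart from measurability, we assume only that each realization defines a closed convex subset of a compact convex domain. The method takes the region where few sampled constraints are violated and contracts each of its convex cells toward its centroid. With

$$O\left(\frac{n\ln\frac{2}{\eta(1-\tau)}+\ln\frac2\delta}{\varepsilon(1-\tau)^2}\right)$$

samples and confidence $1-\delta$, the result lies inside the set of violation level $\varepsilon$, and prolonging its segments by a fraction $\eta$ covers the set of level $\tau\varepsilon$. For $n\ge2$, $\tau\ge1/2$ and small $\varepsilon,\eta,\delta$, we prove a worst-case lower bound valid for all procedures. It matches this sample size up to an absolute constant when $\eta\le1-\tau$, and up to a factor $O(\ln\frac1{1-\tau})$ otherwise. The results concern sample size, not computation time.

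*Keywords*: chance constraints, probabilistic scaling, randomized algorithms, sample complexity, convex geometry

## 1. INTRODUCTION

In stochastic control, chance constraints are often approximated offline, before the current state or the cost is known. One then needs a set rather than a single feasible point. This set must lie inside the chance-constrained set (CCS), and it should lose as little of it as possible [1, 2].

Existing sample-based methods meet this need only in part. The scenario approach [3, 4] relies on convexity and has sample size linear in the dimension $n$, but its guarantee concerns the optimizer of one program. Statistical learning theory covers the whole sampled set [5]. If the constraint has Vapnik–Chervonenkis (VC) dimension $d$, then $O\big((d\ln\frac1\varepsilon+\ln\frac1\delta)/(\varepsilon(1-\tau)^2)\big)$ samples give a set that lies between the CCSs of levels $\tau\varepsilon$ and $\varepsilon$ [6]. For $n_\ell$ joint linear inequalities, the inner bound in [2] grows as $(n/\varepsilon)\ln(n_\ell/\varepsilon)$. The logarithm in $1/\varepsilon$ is unavoidable for uniform convergence even over half-spaces [7], and for general convex constraints $d$ may be infinite.

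Luedtke and Ahmed [8] replace the VC dimension by a Lipschitz constant and a constraint margin. Their bound depends on the ratio of the diameter to the margin, and parts of the CCS thinner than the margin are lost. A posteriori bounds for a sampled polytope [9] depend on its number of facets. Inner and outer relations between CCSs of different levels have also been obtained in the limit $\varepsilon\to0$ [10].

Probabilistic scaling [2, 11] avoids these restrictions by certifying a scaled copy of a shape chosen in advance. Mirasierra, Mammarella, Dabbene, and Alamo [1] asked how to make this approximation tight. They scale the shape inside the region where at most $s$ constraints of a pack of samples are violated. Their goal is *tight immersion*: the result should lie in the CCS of level $\varepsilon$, but not in that of level $\tau\varepsilon$. They also point out that this criterion cannot compare different shapes. Indeed, a single point outside the smaller set is enough to meet it.

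In this paper we require tightness at every point, and we fix no shape. Theorem 1 shows that, for arbitrary convex constraints on a compact convex domain, one pack with contracted cells approximates the whole CCS from inside and from outside. The geometric tolerance is affine invariant. No Lipschitz constant, interior point, condition number, or bound on the number of inequalities is needed. Theorem 2 shows that a geometric tolerance is unavoidable. In the parameter range stated there, it also shows that the sample size is optimal up to a constant, if $\tau$ is fixed or $\eta\le1-\tau$.

The main tool, Property 1, replaces the growth function of VC theory. The number of violation patterns of convex constraints can be arbitrarily close to the number of all subsets, but their number *weighted by relative volume* is small. This is a volumetric counterpart of Clarkson's bound on local minima in arrangements [12]. We prove it by combining the random thinning of [13] with inequalities for the volume product. The statistical argument uses the double sample of [14] and an exchangeable prior in the sense of [15]. Bounding the error of a point through the volume of a neighborhood, under a fixed prior, goes back to [16, 17].

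Section 2 formulates the problem. Section 3 establishes the weighted count and a two-sample inequality. Section 4 proves the main theorem and its consequences, and Section 5 proves the lower bound. Three geometric facts are deferred to the appendices.

*Notation:* $[m]=\{1,\dots,m\}$. Sums and multiples of sets are understood in the Minkowski sense. For a nonempty compact convex set $F$ of dimension $j$, $\operatorname{vol}_j$ is the volume in its affine hull $\operatorname{aff}F$, $\mu_F$ is the uniform probability on $F$, and $c(F)$ is its centroid. A point has $\operatorname{vol}_0=1$, and $\mu_\emptyset=0$.

## 2. APPROXIMATING THE WHOLE CHANCE-CONSTRAINED SET

Let $\theta\in\Theta$ be the design parameter, and let $w\in\mathcal W$ be an uncertainty with arbitrary distribution $\Pr_{\mathcal W}$. The constraint is $g(\theta,w)\le0$.

**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is nonempty, compact and convex. For every $w$, the set $K(w)=\{\theta\in\Theta: g(\theta,w)\le0\}$ is closed and convex.

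The sets $K(w)$ may be empty or have empty interior. As is customary in sample-based design, the events considered below are assumed to be measurable.

**Definition 1** [$\varepsilon$-CCS]. The violation probability is $V(\theta)=\Pr_{\mathcal W}\{\theta\notin K(w)\}$, and $\Omega(\varepsilon)=\{\theta\in\Theta:V(\theta)\le\varepsilon\}$.

**Definition 2** [cells and pack safe region]. Given a pack $\mathbf z=(w_1,\dots,w_N)$ of i.i.d. samples, put $K_i=K(w_i)$. The *cell* of $J\subseteq[N]$ is $F_J=\Theta\cap\bigcap_{i\in J}K_i$. The pack safe region of [1] is

$$\Phi_s(\mathbf z)=\bigcup_{|J|\ge N-s}F_J .$$

One might hope that $\Omega(\tau\varepsilon)\subseteq\Phi_s(\mathbf z)\subseteq\Omega(\varepsilon)$ for a suitable $s$. Each inclusion can fail at every sample size.

*Example 1.* Let $\Theta$ be the unit ball, $n\ge2$. Take unit vectors $z_1,\dots,z_M$ and $h>0$ with $z_i^\top z_j\le1-h$ for $i\ne j$. Put $\mathcal W=\{0,1\}^M$ and

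$$g(\theta,w)=\max_{j\in[M]} w^{(j)}\,(z_j^\top\theta-1+h).$$

The outcome $w^{(j)}=1$ removes the cap $U_j=\{\theta\in\Theta:z_j^\top\theta>1-h\}$, which contains $z_j$ and no other $z_i$. Let the coordinates of $w$ be independent with mean $p\in(0,1)$, so that $V(z_j)=p$. Fix $s<N$ and let $M\to\infty$, $h\to0$. With probability tending to one, some $z_j$ violates no sampled constraint and another violates all of them. Hence the inner inclusion fails if $p>\varepsilon$, and the outer one fails if $p\le\tau\varepsilon$.

A geometric tolerance is therefore needed. We measure it relative to the approximating set itself, so that small and thin parts of the CCS are treated like large ones.

**Definition 3** [contraction and extension]. For a nonempty compact convex set $F$ and $\kappa\in(0,1)$, let

$$\mathsf C_\kappa(F)=(1-\kappa)F+\kappa\,c(F),\qquad \mathsf C_\kappa(\emptyset)=\emptyset .$$

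For any set $\mathcal S$ and $\eta>0$, let

$$\mathsf E_\eta(\mathcal S)=\{x+\eta(x-y):\text{ the segment }[x,y]\text{ lies in }\mathcal S\}.$$

The extension is a variant of the dilation along segments used in [18]. It contains $\mathcal S$ and increases with $\mathcal S$ and with $\eta$. For convex $\mathcal S$, it equals $\mathcal S+\eta(\mathcal S-\mathcal S)$.

**Definition 4** [$(\tau,\eta)$-tight approximation]. A set $\mathcal S$ is a $(\tau,\eta)$-tight approximation of $\Omega(\varepsilon)$ if

$$\mathcal S\subseteq\Omega(\varepsilon),\qquad \Omega(\tau\varepsilon)\subseteq\mathsf E_\eta(\mathcal S).\tag{1}$$

In particular, every point of $\Omega(\tau\varepsilon)$ is within distance $\eta\operatorname{diam}\mathcal S$ of $\mathcal S$, in every norm.

*Remark 1.* Theorem 2 of [1] asserts tight immersion under a condition that does not involve $n$. We do not use that statement, because it fails in high dimension. Consider the example of [1], where $g=w^\top\theta-1$ with $w$ uniform on the unit sphere and the shape is the unit ball. Fix the pack parameters and $\tau>0$, and let $n\to\infty$. The samples become nearly orthogonal, so $2(w_1+\dots+w_{s+1})$ violates $s+1$ constraints with probability tending to one. The returned radius is then at most $2(s+1)$. By Chebyshev's inequality, however, $\Omega(\tau\varepsilon)$ contains the ball of radius $\sqrt{\tau\varepsilon n}$. The proof in [1] overlooks that the violating point depends on the pack.

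## 3. PRELIMINARY NOTIONS

### 3.1. A Weighted Count of Violation Patterns

This subsection is deterministic. Let $K_1,\dots,K_m$ be closed convex subsets of $\Theta$, with cells $F_J$ as in Definition 2.

**Definition 5** [pattern and weight]. The *pattern* of $x\in\Theta$ is $D(x)=\{i:x\notin K_i\}$. For $D\subseteq[m]$, put

$$A_D=\{x\in\Theta:D(x)=D\},\qquad q(D)=\mu_{F_{[m]\setminus D}}(A_D).$$

Thus $q(D)$ is the probability that a uniform point satisfying the constraints outside $D$ violates all those in $D$.

For a nonempty compact convex set $F$, let $E(F)$ be the linear space parallel to $\operatorname{aff}F$. Define the width and an associated integral by

$$b_F(\xi)=\max_{x,y\in F}\xi^\top(x-y),\qquad u(F)=\int_{E(F)}e^{-b_F(\xi)}\,d\xi ,$$

with $u(F)=1$ if $F$ is a point.

**Property 1** [weighted count]. For all $J,D\subseteq[m]$,

$$\mu_{F_J}(A_D)\le q(D).\tag{2}$$

Moreover, for every $p\in(0,1)$,

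$$\sum_{D\subseteq[m]}(1-p)^{|D|}\,q(D)\le4^n p^{-2n}.\tag{3}$$

**Proof.** If $D$ meets $J$, the left side of (2) is zero. Otherwise $A_D\subseteq F_{[m]\setminus D}\subseteq F_J$. The left side is again zero if $F_{[m]\setminus D}$ is empty or has smaller dimension than $F_J$. If the dimensions agree, (2) follows by comparing the volumes of the two cells.

To prove (3), let $R\subseteq[m]$ contain each index independently with probability $p$. Fix $D$ with $q(D)>0$, and put $J=[m]\setminus D$ and $j=\dim F_J$. Consider the event

$$\mathcal G=\{R\subseteq J,\ \operatorname{aff}F_R=\operatorname{aff}F_J\}.$$

For each $\xi\in E(F_J)$, Property 4 in Appendix B gives $I\subseteq J$ with $|I|\le2n$ such that $F_I$ and $F_J$ have the same affine hull and the same width in direction $\xi$. With probability at least $p^{2n}(1-p)^{|D|}$ we have $I\subseteq R\subseteq J$. In that case $F_J\subseteq F_R\subseteq F_I$, so $\mathcal G$ occurs and $b_{F_R}(\xi)=b_{F_J}(\xi)$. Integrating over $\xi$ gives

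$$\mathbb E\big[u(F_R)\mathbf 1_{\mathcal G}\big]\ge p^{2n}(1-p)^{|D|}\,u(F_J).$$

By Property 3 in Appendix A, $u(F_J)\ge(\pi/4)^j/\operatorname{vol}_jF_J$. On $\mathcal G$, the same property gives $u(F_R)\le\pi^j/\operatorname{vol}_jF_R$, and also $A_D\subseteq F_R$. Multiplying by $\operatorname{vol}_jA_D$, we obtain

$$(1-p)^{|D|}q(D)\le4^np^{-2n}\,\mathbb E\big[\mu_{F_R}(A_D)\big].$$

The sets $A_D$ are disjoint, so summing over $D$ proves (3). □

Neither $m$ nor the geometry of the constraints appears on the right side of (3). By (2), the same weights dominate the distribution of patterns in every cell.

### 3.2. A Two-Sample Inequality

We next compare two independent packs of size $N$. The cells $F_J$ are formed from the first pack, and $v'(\theta)$ is the number of constraints of the second pack violated by $\theta$.

**Property 2** [two-sample inequality]. Let Assumption 1 hold, and let $a\in(0,1/2]$ and $\kappa,\beta\in(0,1)$. With probability at least $1-\beta$, for all $J\subseteq[N]$ and all $\theta\in\mathsf C_\kappa(F_J)$,

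$$(1-a)^2v'(\theta)\le(1+a)(N-|J|)+\frac1a\Big(9n\ln\frac3{\kappa a}+\ln\frac1\beta\Big).\tag{4}$$

**Proof.** Draw $N$ independent pairs of samples. For each pair, toss a fair coin to decide which member goes to the first pack. This produces two independent packs. Condition on the $2N$ samples, so that only the coins are random.

Apply Definition 5 to the $2N$ sets $K(w)\times K(w)$ in $\Theta\times\Theta\subset\mathbb R^{2n}$. The weights $q(D)$ do not depend on the coins. Let $d(D)$ and $d'(D)$ be the numbers of elements of $D$ assigned to the first and second packs, and set

$$\psi(D)=a\big(d'(D)-d(D)\big)-a^2|D| .$$

The difference $d'-d$ is a sum of at most $|D|$ independent random signs. Hence $\mathbb E e^{\psi(D)}\le e^{-a^2|D|/2}$. Use (3) in dimension $2n$, with $p=1-e^{-a^2/2}\ge a^2/4$. Markov's inequality shows that, with probability at least $1-\beta$,

$$\sum_Dq(D)e^{\psi(D)}\le\frac1\beta\Big(\frac8{a^2}\Big)^{4n}.\tag{5}$$

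Fix coins for which (5) holds, and take any $J$ and any $\theta\in\mathsf C_\kappa(F_J)$. Let $(X,X')$ be the random pair given by Property 5 in Appendix C for $F_J$ and $\theta$. Let $\mathbf D$ be its pattern, that is, the set of constraints violated by $X$ or $X'$. In the rest of the proof, expectations refer to this pair.

The pair lies in the cell $F_J\times F_J$, and its density with respect to the uniform probability there is at most $(4/(\kappa^2a))^n$. By (2),

$$\Pr\{\mathbf D=D\}\le\big(4/(\kappa^2a)\big)^nq(D).$$

Jensen's inequality and (5) now give

$$\mathbb E\psi(\mathbf D)\le\ln\mathbb Ee^{\psi(\mathbf D)}\le n\ln\frac{2^{14}}{\kappa^2a^9}+\ln\frac1\beta\le9n\ln\frac3{\kappa a}+\ln\frac1\beta .$$

Since $X,X'\in F_J$, we have $d(\mathbf D)\le N-|J|$. By Property 5, each constraint violated by $\theta$ belongs to $\mathbf D$ with probability at least $1-a$. Therefore $\mathbb Ed'(\mathbf D)\ge(1-a)v'(\theta)$. Substituting these two bounds in $\psi=a[(1-a)d'-(1+a)d]$ proves (4). □

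## 4. TIGHT APPROXIMATION BY CONTRACTED CELLS

Given $\tau\in(0,1)$ and $\eta\in(0,1]$, define for each level $\varepsilon$

$$s(\varepsilon)=\Big\lfloor\frac{1+\tau}2\,\varepsilon N\Big\rfloor,\qquad \widehat\Omega(\varepsilon)=\bigcup_{|J|\ge N-s(\varepsilon)}\mathsf C_{\eta/4}(F_J).\tag{6}$$

**Theorem 1** [two-sided approximation]. *Let Assumption 1 hold. Let $\varepsilon_0,\delta,\tau\in(0,1)$ and $\eta\in(0,1]$, and suppose that*

$$N\ge\frac{64}{\varepsilon_0(1-\tau)^2}\Big(18\,n\ln\frac{192}{\eta(1-\tau)}+\ln\frac4\delta\Big).\tag{7}$$

*Then, with probability at least $1-\delta$, simultaneously for all $\varepsilon\in[\varepsilon_0,1)$,*

$$\widehat\Omega(\varepsilon)\subseteq\Omega(\varepsilon),\tag{8a}$$

$$\Omega(\tau\varepsilon)\subseteq\bigcup_{|J|\ge N-s(\varepsilon)}\mathsf E_\eta\big(\mathsf C_{\eta/4}(F_J)\big).\tag{8b}$$

*In particular, $\widehat\Omega(\varepsilon)$ is a $(\tau,\eta)$-tight approximation of $\Omega(\varepsilon)$.*

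**Proof.** Put

$$a=\frac{1-\tau}{16},\qquad\kappa=\frac\eta4,\qquad H=18n\ln\frac3{\kappa a}+\ln\frac4\delta .$$

Then $\tau=1-16a$ and $s(\varepsilon)=\lfloor(1-8a)\varepsilon N\rfloor$. Since $H\ge8$, condition (7) implies that, for all $\varepsilon\ge\varepsilon_0$,

$$H/a\le4a\varepsilon N,\qquad a^2\varepsilon N\ge2.\tag{9}$$

Draw an independent auxiliary pack $\mathbf z'$ of size $N$, with violation count $v'$. We use Property 2 twice, each time with $\beta=\delta/4$.

*Inner inclusion.* Suppose that $\mathbf z$ is such that (8a) fails for some $\varepsilon\ge\varepsilon_0$. Fix $J$ with $N-|J|\le s(\varepsilon)$ and $\theta\in\mathsf C_\kappa(F_J)$ with $V(\theta)>\varepsilon$. By Chebyshev's inequality and (9), with probability at least $1/2$ over $\mathbf z'$ we have $v'(\theta)\ge(1-a)NV(\theta)$. In that case

$$(1-a)^2v'(\theta)>(1-3a)\varepsilon N .$$

On the other hand, the right side of (4) is at most

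$$\big[(1+a)(1-8a)+4a\big]\varepsilon N\le(1-3a)\varepsilon N ,$$

so (4) fails. The probability of such a pack $\mathbf z$ is therefore at most $2\beta=\delta/2$.

*Outer inclusion.* Apply Property 2 with the two packs interchanged, to the constraints $K(w)\times K(w)$ in dimension $2n$. Their cells have the form $F'\times F'$, and $\mathsf C_\kappa(F'\times F')=\mathsf C_\kappa(F')\times\mathsf C_\kappa(F')$. We obtain an event $\mathcal B$ of probability at least $1-\beta$ on which the following holds. If $F'$ is a cell of $\mathbf z'$ that omits $r$ constraints and $x,y\in\mathsf C_\kappa(F')$, then the number $v(x,y)$ of constraints of $\mathbf z$ violated by $x$ or $y$ satisfies

$$(1-a)^2v(x,y)\le(1+a)r+H/a.\tag{10}$$

Suppose that $\mathbf z$ is such that (8b) fails for some $\varepsilon\ge\varepsilon_0$, and fix $\theta\in\Omega(\tau\varepsilon)$ outside its right side. By Chebyshev's inequality and (9), with probability at least $1/2$ over $\mathbf z'$,

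$$v'(\theta)\le(\tau+a)\varepsilon N=(1-15a)\varepsilon N.\tag{11}$$

We show that (11) and $\mathcal B$ cannot both hold.

Assume that they do. Let $F'$ be the cell of all constraints of $\mathbf z'$ satisfied by $\theta$, and put

$$y=c(F'),\qquad x=(1-\kappa)\theta+\kappa y .$$

Both points lie in $\mathsf C_\kappa(F')$. From (9)–(11),

$$v(x,y)\le\frac{1-10a}{1-2a}\,\varepsilon N\le(1-8a)\varepsilon N .$$

Hence $x$ and $y$ lie in a common cell $F_J$ of $\mathbf z$ with $N-|J|\le s(\varepsilon)$.

Write $c=c(F_J)$, $G=\mathsf C_\kappa(F_J)$ and $\lambda=\kappa/(1-\kappa)$. There are $x_1,y_1\in G$ with $x=(1+\lambda)x_1-\lambda c$ and $y=(1+\lambda)y_1-\lambda c$. Since $\theta=(1+\lambda)x-\lambda y$,

$$\theta=(1+\lambda)^2x_1-\lambda(1+\lambda)y_1-\lambda c=x_1+\lambda'(x_1-y_2).$$

Here $\lambda'=(1+\lambda)^2-1$, and $y_2\in G$ is a convex combination of $y_1$ and $c$. Finally, $\lambda'=(1-\eta/4)^{-2}-1\le\eta$. Thus $\theta\in\mathsf E_\eta(G)$, contrary to the choice of $\theta$.

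It follows that $\mathcal B$ fails with conditional probability at least $1/2$. The probability of such a pack $\mathbf z$ is at most $\delta/2$, which completes the proof. □

### 4.1. Costs and Shapes Chosen After Sampling

The inclusions (8) involve no cost function, so one pack serves for all costs.

**Corollary 1** [all convex costs]. *On the event of Theorem 1, let $\varepsilon\in[\varepsilon_0,1)$ satisfy $\Omega(\tau\varepsilon)\ne\emptyset$. Then every bounded convex function $f:\Theta\to\mathbb R$ satisfies*

$$\inf_{\Omega(\varepsilon)}f\le\inf_{\widehat\Omega(\varepsilon)}f\le\inf_{\Omega(\tau\varepsilon)}f+\eta\Big(\sup_{\Omega(\varepsilon)}f-\inf_{\Omega(\varepsilon)}f\Big).$$

**Proof.** The first inequality follows from (8a). For $\theta\in\Omega(\tau\varepsilon)$, (8b) gives $x,y\in\widehat\Omega(\varepsilon)$ with $x=(\theta+\eta y)/(1+\eta)$. By convexity, $f(x)\le f(\theta)+\frac\eta{1+\eta}(f(y)-f(\theta))$. Both $\theta$ and $y$ lie in $\Omega(\varepsilon)$, which gives the second inequality. □

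When the constraints have a common center of bounded asymmetry, no centroids are needed, and we return to the scaling scheme of [1]. Place that center at the origin. For a shape $\Omega_0$, define

$$\gamma^*(\varepsilon)=\sup\{\gamma\ge0:\gamma\Omega_0\subseteq\Omega(\varepsilon)\},\qquad\gamma^s=\sup\{\gamma\ge0:\gamma\Omega_0\subseteq\Phi_s(\mathbf z)\},$$

with $\sup\emptyset=0$.

**Corollary 2** [all shapes]. *In addition to Assumption 1, suppose that $-K(w)\subseteq\varrho K(w)$ for all $w$ and some $\varrho\ge1$. Let $\eta\in(0,1)$, and let (7) hold with $\eta/(1+\varrho)$ in place of $\eta$. Then, with probability at least $1-\delta$, for all $\varepsilon\in[\varepsilon_0,1)$ and $s=s(\varepsilon)$,*

$$(1-\eta)\Phi_s(\mathbf z)\subseteq\Omega(\varepsilon),\qquad\Omega(\tau\varepsilon)\subseteq(1+\eta)\Phi_s(\mathbf z).\tag{12}$$

*On the same event, every shape $\Omega_0$, including one chosen from $\mathbf z$, satisfies*

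$$\frac{\gamma^*(\tau\varepsilon)}{1+\eta}\le\gamma^s\le\frac{\gamma^*(\varepsilon)}{1-\eta}.$$

**Proof.** Apply Theorem 1 with $\eta_1=\eta/(1+\varrho)$. Let $F$ be a nonempty cell in (6), with centroid $c$. Since $s<N$, it is an intersection of sets $K(w)$, and so $-F\subseteq\varrho F$. In particular $-c/\varrho\in F$. For $x\in F$,

$$(1-\eta)x=(1-\eta)x+\varrho\eta_1(-c/\varrho)+\eta_1c\in\mathsf C_{\eta_1}(F)\subseteq\mathsf C_{\eta_1/4}(F).$$

Together with (8a), this gives the first inclusion. The second follows from (8b) and $F+\eta_1(F-F)\subseteq(1+\eta)F$. The bounds on $\gamma^s$ are immediate from (12). □

For symmetric constraints, $\varrho=1$. If every $K(w)$ lies between balls of radii $r_1\le r_2$ about the origin, one may take $\varrho=r_2/r_1$.

*Remark 2.* Certification of a single convex piece requires little computation. Take any $\theta\in\Phi_{s(\varepsilon)}(\mathbf z)$, however it was found, and let $F$ be the cell of the constraints it satisfies. For any $\tilde c\in\mathsf C_{1/2}(F)$, the convex set $(1-\eta/2)F+(\eta/2)\tilde c$ lies in $\mathsf C_{\eta/4}(F)$, and is therefore safe. An approximate centroid thus suffices. For a full-dimensional cell, under the usual oracle and boundedness assumptions, it can be computed by random walks [19]. The union (6), however, may have exponentially many pieces, and we do not claim that one can optimize over it efficiently.

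## 5. LOWER BOUND AND COMPARISON

A *procedure* is any rule, possibly randomized, that maps $N$ samples to a subset of $\Theta$. It may know $g$ and use unlimited computation.

**Theorem 2** [lower bound]. *Let $n\ge2$, $\varepsilon\in(0,1/2]$, $\tau\in[1/2,1)$ and $\eta,\delta\in(0,1/4]$. There is a constraint satisfying Assumption 1 with the following property. If, for every distribution, a procedure returns a $(\tau,\eta)$-tight approximation of $\Omega(\varepsilon)$ with probability at least $1-\delta$, then*

$$N\ge\frac1{16\,\varepsilon(1-\tau)^2}\Big(\frac{n-1}2\ln\frac1{4\eta}+\ln\frac1{2\delta}\Big).\tag{13}$$

**Proof.** Use Example 1 with $h=2\eta$ and a maximal family $z_1,\dots,z_M$. By maximality, the caps $U_j$ cover the unit sphere. Their angular radius $\varphi<\pi/2$ satisfies $\sin^2\varphi\le4\eta$. The substitution $\sin t=r\sin\varphi$ gives

$$\int_0^\varphi\sin^{n-2}t\,dt\le\sin^{n-1}\varphi\int_0^1\frac{r^{n-2}\,dr}{\sqrt{1-r^2}},$$

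and the last integral corresponds to a hemisphere. Each cap therefore covers at most a fraction $\frac12\sin^{n-1}\varphi$ of the sphere, so

$$M\ge2(4\eta)^{-(n-1)/2}.\tag{14}$$

Put $\alpha=1-\tau$. Under $P_0$, let the coordinates of $w$ be independent with mean $\tau\varepsilon$. Under $P_j$, change the mean of coordinate $j$ to $(1+\alpha)\varepsilon$. Let $\mathcal H$ be the event that the output meets every cap.

Under $P_0$, each $z_j$ belongs to $\Omega(\tau\varepsilon)$. A tight output then contains $x,y\in\Theta$ with $z_j=x+\eta(x-y)$. This implies

$$z_j^\top x\ge\frac{1-\eta}{1+\eta}>1-2\eta,$$

that is, $x\in U_j$. Hence $\mathcal H$ has probability at least $1-\delta$ under $P_0$. Under $P_j$, every point of $U_j$ has violation probability greater than $\varepsilon$. Hence $\mathcal H$ has probability at most $\delta$ under $P_j$.

Let $\Lambda_j$ be the likelihood ratio of $P_j^N$ to $P_0^N$. Under $P_0$ these ratios are independent with mean one, and

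$$\mathbb E_0\Lambda_j^2=\Big(1+\frac{(2\alpha\varepsilon)^2}{\tau\varepsilon(1-\tau\varepsilon)}\Big)^N\le e^{16\alpha^2\varepsilon N}.$$

Let $\bar\Lambda$ be their average. The Cauchy–Schwarz inequality gives

$$\frac12\le1-2\delta\le\mathbb E_0\big[(\bar\Lambda-1)\mathbf 1_{\mathcal H^c}\big]\le\big(\delta\,e^{16\alpha^2\varepsilon N}/M\big)^{1/2}.$$

Thus $e^{16\alpha^2\varepsilon N}\ge M/(4\delta)$, and (14) yields (13). □

We now compare the two bounds in the range of Theorem 2, with $\eta\le1/8$ and $\varepsilon_0=\varepsilon$. If $\eta\le1-\tau$, then (7) and (13) agree up to an absolute constant. The minimax sample complexity of tight approximation under Assumption 1 is then of order

$$\frac{n\ln(1/\eta)+\ln(1/\delta)}{\varepsilon(1-\tau)^2}.$$

The same order holds for each fixed $\tau$, with a constant depending on $\tau$. In general, the ratio of the bounds is $O\big(1+\ln\frac1{1-\tau}/\ln\frac1\eta\big)$.

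The right side of (13) diverges as $\eta\to0$. Consequently, no procedure and no finite sample size give $\Omega(\tau\varepsilon)\subseteq\mathcal S\subseteq\Omega(\varepsilon)$ for all convex constraints, even in the plane.

For joint linear inequalities and fixed $\tau,\eta$, bound (7) removes the factor $\ln(n_\ell/\varepsilon)$ from the bound of [2], at the price of the contraction. This gain is asymptotic: the constants in (7) have not been optimized and are much larger than those in [2].

## 6. CONCLUSIONS

On a compact convex domain, convexity of the individual constraints is enough to approximate the entire chance-constrained set from both sides. A single pack with contracted cells does so at all levels above a prescribed one, with sample size linear in the dimension. Under the conditions of Section 5, no procedure uses fewer samples in the worst case by more than a constant factor. Two questions remain open. The first is whether the term $n\ln\frac1{1-\tau}$ in (7) can be removed when $\eta$ is much larger than $1-\tau$. The second is for which constraints a small number of cells suffices.

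## APPENDIX A

**Property 3.** Every nonempty compact convex set $F$ of dimension $j$ satisfies

$$(\pi/4)^j\le u(F)\operatorname{vol}_jF\le\pi^j .$$

**Proof.** The case $j=0$ holds by convention. Otherwise $B=F-F$ is an origin-symmetric convex body in $E(F)$, and $b_F$ is the gauge of its polar $B^\circ$. Hence $u(F)=j!\operatorname{vol}_jB^\circ$.

Kuperberg's form of the Bourgain–Milman inequality [20] and the Blaschke–Santaló inequality [21] state that, for such a body,

$$\frac{\pi^j}{j!}\le\operatorname{vol}_jB\;\operatorname{vol}_jB^\circ\le\frac{\pi^j}{\Gamma(j/2+1)^2}.$$

The last quantity is at most $(2\pi)^j/j!$. The Brunn–Minkowski and Rogers–Shephard inequalities [21] give

$$2^j\operatorname{vol}_jF\le\operatorname{vol}_jB\le\binom{2j}{j}\operatorname{vol}_jF\le4^j\operatorname{vol}_jF .$$

Combining these estimates proves the claim. □

## APPENDIX B

**Property 4.** In the setting of Section 3.1, let $F_J\ne\emptyset$ and $\xi\in E(F_J)$. There is $I\subseteq J$ with $|I|\le2n$, $\operatorname{aff}F_I=\operatorname{aff}F_J$ and $b_{F_I}(\xi)=b_{F_J}(\xi)$.

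**Proof.** Take any $\zeta\in\mathbb R^n$, and let $t=\max_{F_J}\zeta^\top x$. The convex set $\{x\in\Theta:\zeta^\top x>t\}$ and the sets $K_i$, $i\in J$, have empty intersection. By Helly's theorem, so do some $n+1$ or fewer of them. This subfamily includes the first set, because $F_J\ne\emptyset$. Thus at most $n$ constraints of $J$ already give the maximum $t$. Doing the same for $-\zeta$, we find $I\subseteq J$ with

$$|I|\le2n,\qquad b_{F_I}(\zeta)=b_{F_J}(\zeta).\tag{B.1}$$

Call $I\subseteq J$ *wide* if $\operatorname{aff}F_I\ne\operatorname{aff}F_J$. If no subset is wide, take $\zeta=\xi$. Otherwise, for each wide $I$, the vectors $\nu\in E(F_J)^\perp$ with $b_{F_I}(\nu)=0$ form a proper subspace of $E(F_J)^\perp$. Choose $\nu\in E(F_J)^\perp$ outside these finitely many subspaces, and put $\zeta=\xi+T\nu$.

Then $b_{F_J}(\zeta)=b_{F_J}(\xi)$ for all $T$. For every wide $I$,

$$b_{F_I}(\zeta)\ge Tb_{F_I}(\nu)-b_{F_I}(\xi)\to\infty\quad\text{as }T\to\infty .$$

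For large $T$, the set $I$ in (B.1) is therefore not wide. It follows that $b_{F_I}(\xi)=b_{F_I}(\zeta)=b_{F_J}(\xi)$. □

## APPENDIX C

**Property 5.** Let $F\subset\mathbb R^n$ be nonempty, compact and convex. Let $\kappa\in(0,1)$, $\theta\in\mathsf C_\kappa(F)$ and $a\in(0,1/2]$. There is a random pair $(X,X')\in F\times F$ whose density with respect to $\mu_F\otimes\mu_F$ is at most $(4/(\kappa^2a))^n$, and such that

$$\Pr\{X\in K,\ X'\in K\}\le a$$

for every closed convex set $K$ that does not contain $\theta$.

**Proof.** Let $j=\dim F$ and $c=c(F)$. If $j=0$, take $X=X'=\theta$. Otherwise put $B=(F-c)\cap(c-F)$. The Milman–Pajor inequality [22] states that $\operatorname{vol}_jB\ge2^{-j}\operatorname{vol}_jF$. Also $\theta+\kappa B\subseteq F$, since $\theta\in(1-\kappa)F+\kappa c$.

Let $Y,Y'$ be independent and uniform on $B$, and set

$$X=\theta+\frac\kappa2(Y+2aY'),\qquad X'=\theta+\frac\kappa2(-Y+2aY').$$

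Both points lie in $\theta+\kappa B$. The map $(Y,Y')\mapsto(X,X')$ has Jacobian $(\kappa^2a)^j$. The density of the pair is therefore at most $4^j(\kappa^2a)^{-j}\le(4/(\kappa^2a))^n$.

Now let $\theta\notin K$; we may assume $K\neq\emptyset$. Choose a linear functional $\ell$ with $\ell(x)<\ell(\theta)$ for all $x\in K$. Put $U=\ell(Y)$ and $U'=\ell(Y')$. If both $X$ and $X'$ lie in $K$, then $|U|<-2aU'$. This is impossible if $\ell$ vanishes on $B$.

Otherwise, $U$ and $U'$ are independent with the same even log-concave density $f$, by the Brunn–Minkowski inequality. The function $t\mapsto\Pr\{|U|>t\}$ is log-concave on $[0,\infty)$, with value $1$ and derivative $-2f(0)$ at zero. It is thus at most $e^{-2f(0)t}$, which gives $f(0)\,\mathbb E|U|\le1/2$. Since $f\le f(0)$,

$$\Pr\{|U|<-2aU'\}\le4af(0)\,\mathbb E\max(-U',0)=2af(0)\,\mathbb E|U|\le a.\qquad\square$$
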